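# The Round–Communication Trade-off for Distributed Convex Optimization with Bounded Hessian Trace

Claude

*Autonomous unpublished manuscript*

## Abstract

Common random reconstruction (CORE) makes the communication cost of distributed convex optimization independent of the dimension when the Hessian has bounded trace. Its cost is governed by $K=r_1D^2/\epsilon$, where $r_1$ bounds the trace, $D$ bounds the norm of a minimizer and $\epsilon$ is the accuracy. We determine how far the number of rounds can be reduced, and at what price. In every dimension $d\ge K$, the best randomized protocol with $R$ rounds uses $\exp(\Theta(\log K+K/R^3))$ bits. Moreover, a single protocol attains $\tilde O(K^{1/3})$ rounds and $\tilde O(K)$ bits. Further rounds cannot improve this cost by more than logarithmic factors, while $K^{1/3-\delta}$ rounds require $\exp(\Omega(K^{3\delta}))$ bits. The lower bound allows arbitrary messages and unlimited local computation. The upper bounds need neither a Lipschitz Hessian nor a fixed matrix dominating the Hessian.

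## 1 Introduction

In distributed optimization, $n$ machines cooperate to solve

$$
\operatorname*{minimize}_{x\in\mathbb R^d}\quad f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}
$$

where only machine $i$ knows $f_i$. Communication has two costs. **Bandwidth** is paid for every bit, and **latency** is paid for every round.

Yue et al. [1] reduce the first cost with CORE. The machines exchange inner products of their gradients with common Gaussian vectors and rebuild a gradient estimate from them. For convex $f$ with $\operatorname{tr}\nabla^2f\le r_1$, they announce a total cost of $O(K)$ floats, where

$$
K=r_1D^2/\epsilon .
$$

They prove the strongly convex counterpart under Hessian domination. Their algorithms keep the round counts of the uncompressed methods. For an $L$-smooth objective and $\kappa=LD^2/\epsilon$, these counts are $\kappa$ for gradient descent and $\sqrt\kappa$ with acceleration. When the eigenvalues decay quickly, $r_1$ is comparable to $L$, and the counts are of order $K$ and $K^{1/2}$.

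This leaves two questions. How few rounds are compatible with the cost of CORE? How many more rounds can be saved by sending longer messages? We answer both.

### 1.1 Related Work

**Effective dimension.** Trace bounds replace the dimension in zeroth-order optimization [2] and in CORE [1], whose accelerated version is analyzed for quadratics. Accelerated methods with shared sketches are also studied in [3]. Liu et al. [4] minimize quadratics of bounded trace with $\tilde O(K^{1/3})$ full gradients. For general convex functions they assume a Lipschitz Hessian and obtain the dependence $\epsilon^{-3/7}$. Peng, Tang and Jia [5] prove query lower bounds under a trace condition. None of these works gives a trade-off between rounds and bits.

**Parallel optimization.** Gaussian smoothing reduces the number of sequential stages in convex optimization [6]. Bubeck et al. [7] obtain $\tilde O((D/\sigma)^{2/3})$ stages at smoothing scale $\sigma$, a rate explained by ball-oracle acceleration [8]. With $\sigma^2=\epsilon/r_1$, this is the origin of the exponent $1/3$ in our upper bounds. We also use the reweighted gradient estimator of [9] and the stability of Gaussian-smoothed Hessians observed in [10]. Those methods work with full $d$-dimensional vectors. Our task is to reach their depth with a dimension-free, nearly optimal number of bits.

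**Random sketching.** Our linear solver iterates the dual random projection of Zhang et al. [11]. We transmit partial sums in dyadic blocks, as in the binary-tree mechanism for continual counting [12], and add a clipping rule that keeps the blocks short.

**Communication lower bounds.** Bit lower bounds for convex optimization begin with Tsitsiklis and Luo [13]; see [14] for recent results. Arjevani and Shamir [15] obtain round lower bounds by splitting a chain between machines, under a restriction on the vectors the machines may form. Assadi, Karpov and Zhang [16] prove a round–communication trade-off for low-dimensional linear programs, in terms of the number of constraints. Our instance hides a split chain among many decoys, and its hardness comes from pointer chasing [17, 18].

### 1.2 Contributions

Let $B^*(R)$ be the least number of bits per machine with which (1) can be solved in $R$ rounds under the trace bound.

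**(A)** We determine the whole trade-off. For a fixed number $n\ge2$ of machines, every $d\ge K$ and every $R\ge1$,

$$
\log B^*(R)=\Theta\big(\log K+K/R^3\big).
$$

**(B)** We show that $B^*(R)=\tilde\Theta(K)$ as soon as $R\ge CK^{1/3}\log^4K$. So the cost of CORE is compatible, up to logarithms, with the smallest round count that any polynomial budget allows.

**Table 1.** Rounds and total communication per machine.

| method | objective | rounds | communication |
|---|---|---|---|
| CORE-GD [1] | convex | $O(\kappa)$ | $O(K)$ floats |
| Accelerated gradient | convex | $O(\sqrt\kappa)$ | $O(d\sqrt\kappa)$ floats |
| Liu et al. [4] | quadratic | $\tilde O(K^{1/3})$ | $\tilde O(dK^{1/3})$ floats |
| Theorem 5.2 | convex | $\tilde O(K^{1/3})$ | $\tilde O(K)$ bits |
| Theorem 5.4 | convex | $R$ | $K^{O(1)}e^{O(K/R^3)}$ bits |
| Theorem 4.1 (lower bound) | convex | $R$ | $\Omega(K+e^{cK/R^3})$ bits |

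**Notation.** The letters $c,C$ denote positive absolute constants, and $\mathrm{poly}(K)$ means $K^{O(1)}$. A tilde hides powers of $\log(nK)$, but never a function of $d$. We assume that $K$ exceeds a sufficiently large constant. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|x\|_A^2=x^\top Ax$.

## 2 Preliminary

**Assumption 2.1 (Convexity).** Each $f_i$ is convex and $C^2$. The function $f$ has a minimizer $x^*$ with $\|x^*\|\le D$, and $f^*=f(x^*)$.

**Assumption 2.2 (Bounded trace).** $\operatorname{tr}\nabla^2f(x)\le r_1$ for all $x\in\mathbb R^d$.

The eigenvectors of the Hessian may vary arbitrarily with $x$. The assumptions imply $L$-smoothness with $L=r_1$.

**Definition 2.3 ($(R,B)$-protocol).** The machines and a center read a common random string. In each round, every machine sends the center a bit string, and the center then broadcasts a bit string. A message may be any function of what its sender knows. Its length is determined by the random string and the earlier broadcasts. On every input there are at most $R$ rounds, and each machine sends and receives at most $B$ bits in total. The output $\hat x$ is a function of the random string and the broadcasts.

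The protocol *solves* (1) if $f(\hat x)-f^*\le\epsilon$ with probability at least $2/3$ on every input satisfying the assumptions.

Local computation is free. In particular, a machine may evaluate Gaussian integrals of its own function. We describe our protocols in terms of *floats*, meaning real numbers averaged over the machines. Appendix E shows that $O(\log(nK))$ bits per float suffice.

## 3 Descend or Separate: Core Idea

Call a vector *public* if every machine knows it. Call it *shared* if it is the average of vectors held by the individual machines. Gradients at public points are shared, as are Hessians at public points applied to public vectors. Linear combinations of shared vectors with public coefficients need no communication. The inner product of a shared vector and a public vector costs one float.

CORE turns a shared vector into a public one. Draw a fresh $S\in\mathbb R^{d\times m}$ with independent $N(0,1/m)$ entries, communicate the $m$ floats $S^\top v$, and set $\tilde v=SS^\top v$. The variance bound of [1] measures the error by a fixed quadratic form. We need a version for non-quadratic functions.

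Let $\Psi$ be the set of convex $C^2$ functions with $\psi\ge\psi(0)=0$ and $\operatorname{tr}\nabla^2\psi\le1$ everywhere.

**Lemma 3.1.** *Let $\|v\|\le b$, $\iota\ge1$ and $m\ge C\iota\max\{1,b^2/\nu^2\}$. For each fixed $\psi\in\Psi$, with probability at least $1-e^{-\iota}$,*

$$
\psi(\tilde v-v)\le\nu^2/2,\qquad 0.9\|v\|\le\|S^\top v\|\le1.1\|v\|.
$$

We call this operation *publishing $v$ at noise $\nu$*. The class $\Psi$ is closed under $\psi\mapsto\psi(s\,\cdot)/s^2$, so the lemma also gives $\psi(s(\tilde v-v))\le s^2\nu^2/2$ for any fixed $s\ne0$.

The second ingredient is an approximate optimality condition for minimization over a ball of radius $\rho$.

**Definition 3.2.** For a differentiable convex $F$, a point $x^+$ is a *$(\rho,\theta)$-ball step from $y$* if $g=\nabla F(x^+)$ satisfies

$$
\langle g,y-x^+\rangle\ge\rho\|g\|-\theta .
$$

**Lemma 3.3.** *Let $\theta=1/T\le1$ and $y=(1-\theta)x+\theta z$. Let $x^+$ be a $(\rho,\theta)$-ball step from $y$, with gradient $g$. If $F(x^+)\ge F(x)-\theta$, then every $w$ with $F(w)\le F(x)-3$ satisfies*

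$$
\langle g,z-w\rangle\ge\rho T\|g\|+1 .
$$

**Remark 3.4.** This is ball-oracle acceleration [8] in the form of an alternative. Either the objective falls by $1/T$, or $z$ is separated from the target with margin $\rho T$. For a constant initial gap, the first outcome occurs $O(T)$ times. If $z$ is moved after each separation, the second occurs $O(D^2/(\rho T)^2)$ times. The two counts balance at $T=(D/\rho)^{2/3}$.

## 4 Lower Bound for Arbitrary Protocols

We state the lower bound with an additional smoothness parameter. Taking $\kappa=K$ removes this restriction.

**Theorem 4.1.** *Let $n\ge2$, $d\ge K$ and $32\le\kappa=LD^2/\epsilon\le K$. If an $(R,B)$-protocol solves (1) on those inputs for which $f$ is $L$-smooth, then*

$$
B\ge c\max\left\{K,\ \exp\left(c\min\left\{\frac K{R^3},\frac\kappa{R^2}\right\}\right)\right\}.
$$

The instance has $O(R)$ layers of at most $N$ linear inequalities, held alternately by two machines. One inequality in each layer belongs to a chain, and finding it requires following the chain from its start. The chain forces $D^2$ to be of order $R^3$. Combining each layer by a soft maximum increases the Hessian trace by only a factor $\log N$. Thus $K\approx R^3\log N$, whereas the protocol needs nearly $N$ bits.

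**Remark 4.2.** Every protocol with $\mathrm{poly}(K)$ bits needs $\tilde\Omega(\min\{K^{1/3},\sqrt\kappa\})$ rounds. Hence the classical count $\sqrt\kappa$ is a barrier for all such protocols when $r_1/L\ge\sqrt\kappa$. Theorem 5.2 beats this count whenever $r_1/L$ is polynomially smaller.

**Remark 4.3.** Quadratics do not exhibit this threshold. By Lemma 3.1, the range of $S$ with $m=O(K)$ contains an $\epsilon$-solution with high constant probability. A quadratic restricted to that range has $O(K^2)$ coefficients, which can be sent in one round.

## 5 Matching Protocols

### 5.1 Nearly Optimal Rounds and Bits Together

The protocol runs in epochs, each of which halves a bound on the objective gap. After rescaling, an epoch has $r_1=1$ and $4\le D\le\sqrt{8K}$, and must reduce the gap from $8$ to $4$. It works with

$$
F(x)=\mathbb E f(x+\xi),\qquad\xi\sim N(0,I_d).
$$

For a small constant $c_1$, let $T\ge2$ be the least power of two such that $\rho=c_1/\sqrt{\log T}$ satisfies $\rho^2T^3>4D^2$. Put

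$$
\theta=1/T,\qquad J=\log_2T,\qquad s_j=2^{j/2}\rho T/2 .
$$

We estimate the norm of a shared vector by $\mathsf N(v)=\max\{1.5\|S^\top v\|,T^{-2}\}$, using $O(\log K)$ floats. By Lemma 3.1, with high probability,

$$
\|v\|\le\mathsf N(v)\le\max\{2\|v\|,T^{-2}\}.\tag{2}
$$

A Hessian of trace one has at most $T$ eigenvalues above $\theta$. A sketch of size $\tilde O(T)\times\tilde O(T)$ therefore suffices to precondition a Newton method.

**Lemma 5.1.** *Let $y$ be public with $\|\nabla F(y)\|\le4T^{3/2}$. With probability $1-K^{-C}$, a public $(\rho,\theta)$-ball step from $y$ can be computed in $O(\log^3T)$ rounds of $O(T^2\log^2K)$ floats each.*

Publishing the point $z$ of Lemma 3.3 afresh in every iteration would cost about $K^{4/3}$ floats in total. Algorithm 1 instead stores $z$ as a sum of dyadic blocks and publishes each block once. Clipping keeps a block of $2^j$ steps shorter than $2s_j$ without losing its guaranteed progress.

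> **Algorithm 1: one epoch**
>
> **Require:** a public point $x$ with $f(x)-f^*\le8$, and an empty stack.
>
> **Repeat** $10T$ times:
>
> 1. Let $\tilde z$ be minus the sum of the published vectors on the stack. Set $y=(1-\theta)x+\theta\tilde z$.
> 2. Compute a ball step $x^+$ from $y$, and let $g=\nabla F(x^+)$.
> 3. If $F(x^+)\le F(x)-3\theta/4$, set $x\leftarrow x^+$ and start the next iteration.
> 4. Otherwise the iteration is a *cut*. If it is the $T$-th cut, return $x$. Set $v\leftarrow\rho Tg/\mathsf N(g)$ and $j\leftarrow0$.
> 5. While the top entry has level $j$: pop it, add its shared vector to $v$, increase $j$ by one, and set $v\leftarrow\min\{1,2s_j/\mathsf N(v)\}\,v$.
> 6. Publish $v$ at noise $1/J$, and push $(v,\tilde v)$ with level $j$.
>
> **Return** $x$.

**Theorem 5.2.** *Under Assumptions 2.1 and 2.2, in every dimension, problem (1) can be solved in $O(K^{1/3}\log^4K)$ rounds with a total of $O(K\log^6K)$ floats per machine, each of $O(\log(nK))$ bits.*

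**Remark 5.3.** If $f$ is $\mu$-strongly convex, halving the gap is an instance with $K=4r_1/\mu$. It takes $\tilde O((r_1/\mu)^{1/3})$ rounds and $\tilde O(r_1/\mu)$ floats. Under domination by a matrix $A$, one may take $r_1=\operatorname{tr}A$. This is the cost of CORE-GD in [1, Table 1], where the round count is $\tilde O(L/\mu)$.

### 5.2 Fewer Rounds

With $e^\ell\,\mathrm{poly}(K)$ gradient samples sent in one round, importance weighting allows minimization over a ball of $\sqrt\ell$ times the smoothing radius. Remark 3.4 then gives $(K/\ell)^{1/3}$ iterations. One initial CORE projection removes the dimension.

**Theorem 5.4.** *Under Assumptions 2.1 and 2.2, in every dimension and for every $R\ge1$, problem (1) can be solved in $R$ rounds with $K^C\exp(CK/R^3)\log(2n)$ bits per machine.*

Theorems 4.1 and 5.4 give (A). Theorems 4.1 and 5.2 give (B).

## 6 Conclusion

Under a bound on the Hessian trace, the nearly optimal cost $\tilde O(K)$ can be attained in $\tilde O(K^{1/3})$ rounds. Below this threshold, the cost grows exponentially in $K/R^3$. Our results count communication only, and we have not optimized local arithmetic or logarithmic factors. We also leave open the corresponding trade-off under the stronger bound on $\operatorname{tr}(\nabla^2f)^{1/2}$ used by CORE-AGD.

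## A Deferred Proofs in Section 3

Let $\varphi$ be convex with $\operatorname{tr}\nabla^2\varphi\le1$. Since $\frac{d}{dt}\mathbb E\varphi(x+\sqrt t\,\xi)=\frac12\mathbb E\operatorname{tr}\nabla^2\varphi(x+\sqrt t\,\xi)$,

$$
\varphi(x)\le\mathbb E\varphi(x+s\xi)\le\varphi(x)+s^2/2.\tag{3}
$$

If also $\varphi\ge0$, then $1$-smoothness gives

$$
\|\nabla\varphi\|^2\le2\varphi,\qquad\text{so }\sqrt{2\varphi}\text{ is 1-Lipschitz}.\tag{4}
$$

**Proof of Lemma 3.1.** Assume $v\ne0$. Put $u=v/\|v\|$, $\gamma=S^\top u$ and $\Pi=I-uu^\top$. Then $\gamma\sim N(0,I_m/m)$ is independent of $\Pi S$, and

$$
\tilde v-v=\|v\|\big[(\|\gamma\|^2-1)u+\Pi S\gamma\big].
$$

This has the law of $s\xi+tu$, where $\xi\sim N(0,I_d)$ is independent of $\gamma$ and

$$
s=\|v\|\|\gamma\|/\sqrt m,\qquad t=\|v\|(\|\gamma\|^2-1)-s\langle u,\xi\rangle .
$$

Conditionally on $\gamma$, (3) gives $\mathbb E\sqrt{2\psi(s\xi)}\le s$. By (4), Gaussian concentration and the chi-square tail bound, with probability at least $1-e^{-\iota}$,

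$$
\sqrt{2\psi(s\xi)}\le Cs\sqrt\iota,\qquad|\langle u,\xi\rangle|\le C\sqrt\iota,\qquad\big|\|\gamma\|^2-1\big|\le C\sqrt{\iota/m}.
$$

On this event, (4) yields $\sqrt{2\psi(s\xi+tu)}\le\sqrt{2\psi(s\xi)}+|t|\le Cb\sqrt{\iota/m}$. Both claims follow from the choice of $m$. ∎

**Proof of Lemma 3.3.** The point $(1-\theta)x+\theta w$ equals $y-\theta(z-w)$. Applying convexity twice,

$$
F(x^+)+\langle g,y-\theta(z-w)-x^+\rangle\le F((1-\theta)x+\theta w)\le F(x)-3\theta .
$$

Hence $\theta\langle g,z-w\rangle\ge2\theta+\langle g,y-x^+\rangle\ge\rho\|g\|+\theta$. ∎

## B Deferred Proofs in Section 4

We use the following theorem of Yehudayoff [18], which sharpens [17].

**Pointer chasing.** Alice and Bob hold maps $\pi_A,\pi_B:[N]\to[N]$, with $N$ even. Let $\pi_t=\pi_A$ for odd $t$ and $\pi_t=\pi_B$ for even $t$. Put $p_0=1$ and $p_t=\pi_t(p_{t-1})$. Every public-coin protocol with at most $k-1$ messages that computes the parity of $p_k$ with error at most $1/3$ uses $\Omega(N/k)-O(k\log N)$ bits.

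**Proof of Theorem 4.1.**

*Step 1: the linear bound.* This is the standard argument with an unknown center; compare [13, 5]. Let $q=\lfloor K/16\rfloor$, and draw $a$ uniformly from $\{\pm D/\sqrt q\}^q$. Set

$$
f(x)=\frac{r_1}{2q}\sum_{j\le q}(x_j-a_j)^2 .
$$

Give $nf$ to machine 1 and zero to the others. Since $r_1/q\le32\epsilon/D^2\le L$, this is a valid input.

An $\epsilon$-solution has $\sum_{j\le q}(x_j-a_j)^2\le D^2/8$, so at most $q/8$ of its signs are wrong. By Hoeffding's inequality, a fixed output achieves this with probability at most $e^{-q/4}$. For a fixed random string there are at most $2^B$ outputs. Thus $2^Be^{-q/4}\ge2/3$, and $B\ge cK$.

Let $\Lambda=\min\{K/R^3,\kappa/R^2\}$. Fix a small constant $c'$ and then a large constant $C'$. If $\Lambda\le C'\log K$, the linear bound proves the theorem. Otherwise, let $N$ be the largest even integer not exceeding $e^{c'\Lambda}$, so that $N\ge K^4$. Put

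$$
k=2R+4\le6K^{1/3},\qquad Q=4(k+2),\qquad\beta=\log N .
$$

*Step 2: the instance.* Fix a pointer-chasing input. Using public coins, draw independent uniform vectors $u_{t,v}\in\{\pm d^{-1/2}\}^d$ for $0\le t\le k$ and $v\in[N]$. Write $x_{t,v}=\langle u_{t,v},x\rangle$. Define sets of affine functions of $x$:

$$
\begin{aligned}
\mathcal L_0&=\{Q-x_{0,1}\},\\
\mathcal L_t&=\{x_{t-1,v}-x_{t,\pi_t(v)}:v\in[N]\},\qquad1\le t\le k,\\
\mathcal L_{k+1}&=\{x_{k,v}:v\text{ odd}\}.
\end{aligned}
$$

Let $\omega(s)=s_+-\arctan(s_+)$. This function is $C^2$, with $0\le\omega'\le1$, $0\le\omega''\le1$ and $\omega(1)>0.21$. Define

$$
h_t(x)=\frac1\beta\log\sum_{l\in\mathcal L_t}e^{\beta l(x)},\qquad f(x)=\sum_{t=0}^{k+1}\omega(h_t(x)-3).
$$

Then $\max_{l\in\mathcal L_t}l\le h_t\le\max_{l\in\mathcal L_t}l+1$. Alice knows the sum $f_A$ of the odd terms, and Bob knows the sum $f_B$ of the even terms. Both are convex and nonnegative. Put $\epsilon_0=(k+2)/10$.

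*Step 3: the minimum encodes the parity.* If $p_k$ is odd, the $k+2$ affine functions along the path sum to $Q$. Thus $\sum_th_t(x)\ge Q$ for every $x$, and Jensen's inequality gives

$$
f(x)\ge(k+2)\,\omega(1)>2\epsilon_0\qquad\text{for all }x.\tag{5}
$$

Now let $x^\circ=Q\sum_{t=0}^ku_{t,p_t}$. Call the random vectors *good* if

$$
\big|x^\circ_{t,v}-Q\mathbf 1[v=p_t]\big|\le1,\qquad|\langle u_{t,v},u_{t',v'}\rangle|\le1/k
$$

for all $(t,v)$ and all $(t',v')\ne(t,v)$.

The first deviation is $Q/d$ times a sum of at most $(k+1)d$ independent signs. The second is an average of $d$ independent signs. So each condition fails with probability at most $2e^{-cd/k^3}$. There are at most $N^3$ conditions, and $d/k^3\ge\Lambda/216$. For small $c'$, the vectors are good with probability at least $3/4$.

Suppose they are good and $p_k$ is even. Every affine function above is then at most $2$ at $x^\circ$. Hence $f(x^\circ)=0$, and $x^\circ$ is a minimizer. Also,

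$$
\|x^\circ\|^2=Q\sum_tx^\circ_{t,p_t}\le D_0^2:=Q(Q+1)(k+1).
$$

*Step 4: curvature.* Let $\mathbb E_t$ denote the average over $\mathcal L_t$ with weights proportional to $e^{\beta l(x)}$. Then $\nabla h_t=\mathbb E_t\nabla l$ and $\nabla^2h_t=\beta\operatorname{Cov}_t(\nabla l)$. Therefore

$$
\nabla^2f(x)\preceq2\beta\sum_t\mathbb E_t[\nabla l\,\nabla l^\top].
$$

As $\|\nabla l\|\le2$, the trace is at most $8\beta(k+2)$. For good vectors, any selection of one $u_{t,v}$ per layer has a Gram matrix of norm at most $2$. Consequently,

$$
w^\top\nabla^2f(x)w\le8\beta\sum_{t=0}^k\max_v\langle u_{t,v},w\rangle^2\le16\beta\|w\|^2 .
$$

At accuracy $\epsilon_0$ and radius $D_0$, the instance thus has parameters $K_0=O(\beta k^3)$ and $\kappa_0=O(\beta k^2)$. For small $c'$ these are at most $K$ and $\kappa$. After the rescaling $f\mapsto(\epsilon/\epsilon_0)f(D_0\,\cdot/D)$, it is a valid input whenever the vectors are good and $p_k$ is even.

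*Step 5: the reduction.* Alice and Bob simulate machines holding the rescaled $nf_A$ and $nf_B$. All other machines hold zero. In each round they exchange their machines' messages, after which both can compute the broadcast. At the end, each announces whether their own function is at most $\epsilon_0$ at the output, in the original units. They accept if both say yes.

By (5), they never accept when $p_k$ is odd. When $p_k$ is even, they accept with probability at least $\frac34\cdot\frac23=\frac12$. Run two independent copies in parallel, and answer "even" if either accepts. The error is at most $1/4$, with at most $2R+2<k$ messages and $4B+4$ bits.

The pointer-chasing bound gives $4B+4\ge cN/k-Ck\log N$. Since $N\ge K^4$, this implies $B\ge\sqrt N$. ∎

## C Deferred Proofs in Section 5.1

We work in a normalized epoch and write $f^*=0$; the protocol uses only differences of function values. By (3), $f\le F\le f+1/2$. Also, $F$ is convex with $\operatorname{tr}\nabla^2F\le1$.

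Every use of Lemma 3.1 has a fresh sketch, and its test functions are determined by the input and the past. There are $\mathrm{poly}(K)$ such uses and $\mathrm{poly}(K)$ uses of (6) below. With $\iota=C\log K$, all succeed with probability $1-K^{-C}$. We argue on that event.

Fix a public $y$ and $\lambda\ge\theta$. Put

$$
r=10\rho\le1,\qquad H=\nabla^2F(y),\qquad P=H+\lambda I .
$$

Note that $\lambda I\preceq P\preceq(2\lambda/\theta)I$.

**Lemma C.1 (Hessian stability; cf. [10]).** *If $c_1$ is small enough and $\|v\|\le10r$, then*

$$
0.9P\preceq\nabla^2F(y+v)+\lambda I\preceq1.1P .
$$

**Proof.** For a unit vector $u$, the function $u^\top\nabla^2f(\cdot)u$ takes values in $[0,1]$. Under $N(y+v,I)$, the log-likelihood ratio against $N(y,I)$ has law $N(\|v\|^2/2,\|v\|^2)$. For small $c_1$, it exceeds $\log1.1$ with probability at most $\theta/10$. Splitting the expectation on this event gives

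$$
\nabla^2F(y+v)\preceq1.1\nabla^2F(y)+(\theta/10)I .
$$

The same holds with the two points exchanged. Add $\lambda I$ to both inequalities. ∎

**Lemma C.2 (Linear systems).** *Let $q$ be shared, and suppose $u=P^{-1}q$ satisfies $\|u\|\le b$ for a public $b$. A shared $\hat u$ with $\|\hat u-u\|\le\sqrt\theta\,b/8$ can be computed in $O(\log T)$ rounds of $O(T^2\iota^2)$ floats each.*

**Proof.** We first obtain error $b/5$ by dual random projection [11]. Take $m=\lceil C\iota T\rceil$, communicate $S^\top HS$ and $S^\top q$, and form

$$
a=(S^\top HS+\lambda I)^{-1}S^\top q,\qquad u'=(q-HSa)/\lambda .
$$

The vector $a$ is public and $u'$ is shared. Since $S^\top u'=a$, we have $\lambda u'+HSS^\top u'=Pu$. With $E=SS^\top-I$ and $M=P^{-1}H$, this reads $u'-u=-MEu'$. Put $s=-M^{1/2}Eu'$. Then

$$
u'-u=M^{1/2}s,\qquad s=-M^{1/2}EM^{1/2}s-M^{1/2}Eu .
$$

The Gaussian covariance bound of [19] implies that if $0\preceq M\preceq I$ and $m\ge C(\operatorname{tr}M+\iota)$, then with probability at least $1-e^{-\iota}$,

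$$
\|M^{1/2}EM^{1/2}\|\le1/2.\tag{6}
$$

It applies because $M\preceq H/\theta$, so that $\operatorname{tr}M\le T$. Lemma 3.1 with $\psi(w)=\frac12\|w\|_H^2$ gives $\|Eu\|_H\le\sqrt\theta\,b/10$. Therefore

$$
\|u'-u\|\le\|s\|\le2\|Eu\|_H/\sqrt\theta\le b/5 .
$$

We now refine this estimate. Start with $w_0=0$, and maintain $\|w_j-u\|\le b_j=2^{-j}b$. While $b_j>\sqrt\theta\,b/8$, publish $w_j$ at noise $\theta b/64$. This costs $O(\iota T^2)$ floats because $\|w_j\|\le2b$. Its error $e$ satisfies

$$
\|Me\|\le\|e\|_H/\sqrt\theta\le b_j/8 .
$$

The shared residual $q_j=q-\lambda w_j-H\tilde w_j$ has $P^{-1}q_j=u-w_j-Me$, of norm at most $9b_j/8$. Apply the first procedure to $q_j$ and add the result to $w_j$. The new error is at most $(1/8+9/40)b_j=0.35b_j<b_{j+1}$. ∎

**Lemma C.3 (Proximal points).** *Let $G_\lambda(v)=F(y+v)+\frac\lambda2\|v\|^2$. Suppose $v_0$ is shared, $\|v_0\|\le2r$ and $\|\nabla G_\lambda(v_0)\|\le3\lambda r$. In $O(\log^2T)$ rounds of $O(T^2\iota^2)$ floats each, one can compute a shared $v$ with*

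$$
\|v\|\le6r,\qquad\|\nabla G_\lambda(v)\|\le\lambda r/10 .
$$

**Proof.** Let $v^*$ minimize $G_\lambda$. Strong convexity gives $\|v_0-v^*\|\le3r$, and hence $\|v^*\|\le5r$. By Lemma C.1, whenever $\|v\|\le10r$,

$$
\nabla G_\lambda(v)=\bar P(v-v^*)\quad\text{for some }\bar P\text{ with }0.9P\preceq\bar P\preceq1.1P.\tag{7}
$$

In particular, $0.9\|v_0-v^*\|_P^2\le9\lambda r^2$. We maintain

$$
\|v_k-v^*\|_P\le\sqrt\lambda\,b_k,\qquad b_k=4r2^{-k},
$$

which implies $\|v_k\|\le9r$.

While $b_k>r\sqrt\theta/16$, publish $v_k$ at noise $\nu=\theta r/500$, with error $e$. Consider

$$
\psi(w)=F(y+v_k+w)-F(y+v_k)-\langle\nabla F(y+v_k),w\rangle.\tag{8}
$$

This function belongs to $\Psi$, so $\psi(2e)\le2\nu^2$. If $\|w\|_P=\nu$, then $\|2w\|\le r$, and Lemma C.1 gives $\psi(2w)\le2.2\nu^2$. By convexity and $\psi\ge0$,

$$
\langle\nabla\psi(e),w\rangle\le\psi(e+w)\le\tfrac12\psi(2e)+\tfrac12\psi(2w)\le3\nu^2 .
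$$

Thus $\|\nabla\psi(e)\|_{P^{-1}}\le3\nu\le0.1\sqrt\lambda\,b_k$.

The shared vector $q=\nabla F(y+\tilde v_k)+\lambda v_k$ equals $\nabla G_\lambda(v_k)+\nabla\psi(e)$. By (7), $u=P^{-1}q$ satisfies

$$
\|u-(v_k-v^*)\|_P\le0.2\sqrt\lambda\,b_k,\qquad\|u\|\le1.2b_k .
$$

Lemma C.2 and $P\preceq(2\lambda/\theta)I$ give $\hat u$ with $\|\hat u-u\|_P\le0.3\sqrt\lambda\,b_k$. Then $v_{k+1}=v_k-\hat u$ satisfies the invariant.

The loop ends after $O(\log T)$ steps. At that point $\|v_k\|\le6r$, and (7) gives

$$
\|\nabla G_\lambda(v_k)\|\le1.1\sqrt{2\lambda/\theta}\,\sqrt\lambda\,b_k\le\lambda r/10 .\qquad∎
$$

**Proof of Lemma 5.1.** Start with $v=0$ and the least power of two $\lambda\ge4T^{3/2}/r$. Apply Lemma C.3. Stop if $\mathsf N(v)>2r$ or $\lambda=\theta$. Otherwise, halve $\lambda$ and repeat from the current $v$. The hypotheses persist, since $\|v\|\le2r$ and

$$
\|\nabla G_{\lambda/2}(v)\|\le\lambda r/10+\lambda r\le3(\lambda/2)r .
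$$

There are $O(\log T)$ stages. By (2), at the end either $\|v\|\ge r$ or $\lambda=\theta$.

Publish the final $v$ at noise $\nu=\theta r/500$, with error $e$, and set $x^+=y+v+e$. Write $g_0=\nabla F(y+v)$ and $g=\nabla F(x^+)$, and define $\psi$ as in (8) at $v$. Lemma 3.1 gives

$$
\psi(e)\le\nu^2/2,\qquad\psi(2e)\le2\nu^2,\qquad|\langle g_0,e\rangle|\le\nu\|g_0\| .
$$

For the last bound, use the test function $\langle g_0,w\rangle^2/(2\|g_0\|^2)$ if $g_0\ne0$.

By (4), $\|g-g_0\|\le\nu$. Hence $\|g+\lambda v\|\le\lambda r/5$, and both $\|g\|$ and $\|g_0\|$ are at most $7\lambda r$. Convexity gives $\langle g-g_0,e\rangle\le\psi(2e)$, so $\langle g,e\rangle\le7\lambda r\nu+2\nu^2\le0.1\lambda r^2$. Since $\rho=r/10$,

$$
\langle g,y-x^+\rangle-\rho\|g\|\ge\lambda\|v\|(\|v\|-r/5)-0.8\lambda r^2 .
$$

If $\|v\|\ge r$, the right side is nonnegative. If $\lambda=\theta$, it is at least $-0.81\theta r^2\ge-\theta$. ∎

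**Proof of Theorem 5.2.** We first analyze one epoch. Let $z$ be minus the sum of the shared vectors on the stack.

*Publication error.* The stack is a binary counter of fewer than $T$ cuts. It has at most $J$ entries, with distinct levels. By (2), an entry of level $j$ has norm at most $2s_j$.

Apply Lemma 3.1 with $\psi(w)=f(x^*-Jw)/J^2$. Each entry's publication error $e$ satisfies $f(x^*-Je)\le1/2$. By convexity, the point $w=x^*+\tilde z-z$ satisfies

$$
f(w)\le1/2,\qquad F(w)\le1.\tag{9}
$$

We have $\|z\|\le\sum_{j<J}2s_j\le T^{3/2}$ and $D\le T^{3/2}$. Thus (4) and (9) give $\sqrt{2f(\tilde z)}\le3T^{3/2}$. The value $F(x)$ never increases and starts at most $8.5$, so $F(y)\le5T^3$. By (4), $\|\nabla F(y)\|\le4T^{3/2}$. Lemma 5.1 therefore applies in every iteration.

*Progress of a block.* Suppose for contradiction that $F(x)>4$ throughout the epoch. We claim that every entry $v$ of level $j$ satisfies

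$$
\|z'-v-x^*\|^2\le\|z'-x^*\|^2-s_j^2,\tag{10}
$$

where $z'$ is minus the sum of the entries below it. The claim implies $\|z-x^*\|\le D$.

At a cut, apply Lemma 3.3 to $\tilde z$ and the point $w$ of (9). Since $\tilde z-w=z-x^*$, the publication error cancels:

$$
\langle g,z-x^*\rangle\ge\rho T\|g\|+1 .
$$

In particular $\|g\|\ge1/D$, so (2) gives $\rho T/2\le\|v\|\le\rho T$ for the new vector. Its progress is at least $2\rho T\|v\|-\|v\|^2\ge s_0^2$.

When two entries of level $j-1$ are added, their progress telescopes to at least $s_j^2$. Thus their sum $v$ satisfies $2\langle v,z'-x^*\rangle\ge\|v\|^2+s_j^2$. Suppose it is clipped by a factor $\chi<1$. By (2), $\chi\|v\|\ge s_j$, and hence $\chi\|v\|^2\ge s_j^2$. The progress after clipping is

$$
2\chi\langle v,z'-x^*\rangle-\chi^2\|v\|^2\ge\chi s_j^2+(1-\chi)\chi\|v\|^2\ge s_j^2 .
$$

This proves (10).

*Termination.* Summing (10), $t$ cuts reduce the squared distance by at least $ts_0^2$. Since $Ts_0^2>D^2$, a $T$-th cut is impossible. Each accepted step lowers $F$ by at least $\theta/2$, so there are fewer than $9T$ accepted steps. The epoch can then neither return early nor complete $10T$ iterations, a contradiction. Its output satisfies $f(x)\le F(x)\le4$.

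*Cost.* The ball steps use $O(T\log^3T)$ rounds and $O(T^3\log^5K)$ floats. An entry of level $j$ costs $O(\iota(1+J^2s_j^2))$ floats to publish, and at most $T/2^j$ such entries are created. These publications cost $O(\iota(T+J^3\rho^2T^3))$ floats in total. They and the norm estimates fit within the preceding bounds. Finally, $T^3=O(D^2\log D)$.

*Epochs.* Return to the original units. Start at $0$ with the gap bound $\Delta=r_1D^2/2$, and halve $\Delta$ until it is at most $\epsilon$. An epoch uses $f(s\,\cdot)/(r_1s^2)$, where $s^2=\Delta/(8r_1)$. Its squared radius $8r_1D^2/\Delta$ starts at $16$, doubles each time, and stays below $8K$. Summing the geometric series gives the stated numbers of rounds and floats. Appendix E gives the word length. ∎

## D Deferred Proofs in Section 5.2

**Proof of Theorem 5.4.** Rescale so that $r_1=\epsilon=1$ and $D^2=K$, and write $f^*=0$. Fix $\ell\in[1,80K]$.

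*Step 1: removing the dimension.* Draw one sketch $S$ with $m=\lceil CK\log K\rceil$ columns. For $a\in\mathbb R^m$ and $\zeta\sim N(0,I_m)$, put

$$
h(a)=f(Sa),\qquad h_\sigma(a)=\mathbb E_\zeta h(a+\sigma\zeta).
$$

Let $\psi(w)=f(x^*+w)$, $a^\circ=S^\top x^*$ and $e=Sa^\circ-x^*$. With probability at least $1-1/K$, Lemma 3.1 gives $\|a^\circ\|^2\le4K$ and $\psi(2e)\le1/10$.

Use the scales $\sigma_k^2=2^k/20$ for $0\le k\le k_0$, where $k_0$ is the least index with $\ell\sigma_{k_0}^2\ge4K$. At each scale, the function

$$
S\mapsto\big(2\,\mathbb E_\zeta\psi(2\sigma S\zeta)\big)^{1/2}
$$

has mean at most $2\sigma$ by (3). It is $2\sigma$-Lipschitz in the Frobenius norm by (4). So it exceeds $4\sigma$ with probability at most $e^{-m/2}$. With high probability, at every scale,

$$
h_\sigma(a^\circ)\le\tfrac12\psi(2e)+\tfrac12\mathbb E_\zeta\psi(2\sigma S\zeta)\le5\sigma^2.\tag{11}
$$

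We also need a growth bound independent of $d$. Let $S_j$ be the columns of $S$. By (3),

$$
W=\sum_{t\ge0}8^{-t}\sum_{j=1}^m\big[\psi(2^tS_j)+\psi(-2^tS_j)\big]
$$

has mean at most $2$, so $W\le K$ with probability at least $1-2/K$. Convexity gives $\psi(Sb)\le8^tW$ whenever $\|b\|_1\le2^t$. Moreover,

$$
0\le h(a)\le\tfrac12\psi(2e)+\tfrac12\psi(2S(a-a^\circ)),\qquad\|\nabla h(a)\|\le\max_{\|u\|=1}h(a+u).
$$

Consequently,

$$
h(a)+\|\nabla h(a)\|\le\mathrm{poly}(K)(1+\|a\|)^3\qquad\text{for all }a.\tag{12}
$$

Fix an $S$ with these properties.

*Step 2: a ball step in one round.* At scale $\sigma$, let $F=h_\sigma/(5\sigma^2)$ and $\rho=\sigma\sqrt\ell$. Let $y$ be public with $\|y\|\le\mathrm{poly}(K)$. For common independent Gaussians $\zeta_1,\dots,\zeta_N$, communicate all the vectors $\nabla h(y+\sigma\zeta_j)$. As in [9], for $\|v\|\le\rho$ the estimator

$$
\exp\left(\frac{\langle v,\zeta_j\rangle}\sigma-\frac{\|v\|^2}{2\sigma^2}\right)\nabla h(y+\sigma\zeta_j)
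$$

is unbiased for $\nabla h_\sigma(y+v)$. By (12), its second moment is

$$
e^{\|v\|^2/\sigma^2}\,\mathbb E\|\nabla h(y+2v+\sigma\zeta)\|^2\le e^\ell\,\mathrm{poly}(K).
$$

On a ball of radius $\rho$, $N$ steps of averaged projected stochastic gradient descent with unbiased estimates of second moment at most $G^2$ have expected error $O(\rho G/\sqrt N)$ [20]. Every machine runs this method locally, using sample $j$ at step $j$. For any prescribed $\eta=K^{-O(1)}$, Markov's inequality shows that $N=e^\ell\mathrm{poly}(K)$ gives an $\eta$-minimizer $x^+$ of $F$ on the ball around $y$, except with probability $K^{-2}$.

The identity $\nabla^2h_\sigma(a)=\mathbb E[\nabla h(a+\sigma\zeta)\zeta^\top]/\sigma$ and (12) show that $F$ is $L'$-smooth on this ball, with $L'=\mathrm{poly}(K)$. Let $g=\nabla F(x^+)$. If $g\ne0$, move from $x^+$ a fraction $\sqrt\eta$ of the way to $y-\rho g/\|g\|$. This cannot lower $F$ by more than $\eta$, so

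$$
\rho\|g\|-\langle g,y-x^+\rangle\le\sqrt\eta\,(1+2L'\rho^2).
$$

Choosing $\eta$ small enough makes $x^+$ a $(\rho,\theta)$-ball step for every $\theta\ge1/K$.

*Step 3: epochs.* At scale $k_0$, the ball around $0$ contains $a^\circ$. By (11), one round gives a point with $F\le4$.

Proceed through $k=k_0-1,\dots,0$. Convexity makes $h_\sigma$ nondecreasing in $\sigma$, so each epoch starts with $F(x)\le8$. Set

$$
T=\lceil2(4K/\rho^2)^{1/3}\rceil,\qquad\theta=1/T,\qquad z=0 .
$$

Repeat the following $10T$ times. Compute a ball step $x^+$ from $(1-\theta)x+\theta z$. In one further round, communicate $F(x^+)-F(x)$ and $g=\nabla F(x^+)$. If $F$ falls by at least $3\theta/4$, accept $x^+$. Otherwise set $z\leftarrow z-\rho Tg/\|g\|$, skipping the update if $g=0$. All points keep norm $\mathrm{poly}(K)$.

While $F(x)>4$, Lemma 3.3 and (11) show that each rejection lowers $\|z-a^\circ\|^2$ by at least $(\rho T)^2$. In that period there are at most $T/8$ rejections and at most $8T$ acceptances. So the epoch ends with $F(x)\le4$. After the last epoch,

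$$
f(Sx)\le h_{\sigma_0}(x)\le20\sigma_0^2=1 .
$$

The total failure probability is $O(1/K)$.

*Step 4: cost.* Summing over the scales gives at most $C_2(K/\ell)^{1/3}$ rounds and $e^\ell\mathrm{poly}(K)$ floats. If $\ell=80K$, then $k_0=0$ and there is exactly one round. Choose

$$
\ell=\min\big\{80K,\ \max\{1,C_2^3K/R^3\}\big\},
$$

and apply Appendix E. ∎

## E Finite Precision

Suppose machine $i$ holds a real number $p_i$, and their average has absolute value at most $U$. Each machine sends $\lfloor p_i/\tau\rfloor$ modulo a fixed integer just above $2n(U/\tau+1)$. The center broadcasts the sum of the residues. This determines the integer sum, and hence the average to within $\tau$, however large the individual $p_i$ are.

We take $U=K^{C}$ and $\tau=K^{-C'}$, with $C'$ sufficiently large. Each float then costs $O(\log(nK))$ bits. Locally stored vectors are never rounded.

**Theorem 5.2.** Every sketched vector has norm at most $\mathrm{poly}(K)$, and every required accuracy is at least $1/\mathrm{poly}(K)$. There are four kinds of communication.

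1. *Publication.* Rounding adds $S\delta$ to the error $e$, where $\|\delta\|_1\le m\tau$. For $\psi\in\Psi$, convexity gives
$$
\psi(e+S\delta)\le\tfrac12\psi(2e)+\tfrac12\sum_{j,\pm}\psi(\pm2m\tau S_j).
$$
Publishing at noise $\nu/2$ bounds the first term by $\nu^2/4$. By (3), the second has mean at most $2m^2\tau^2$. Markov's inequality restores the guarantee $\nu^2/2$ with probability $1-K^{-C}$.

2. *Norm estimates.* If $\|v\|\ge T^{-2}/4$, rounding has negligible relative effect. Otherwise $\mathsf N(v)=T^{-2}$. In both cases (2) persists.

3. *Sketched linear systems.* Both $\operatorname{tr}(S^\top HS)$ and $\|HS\|_F^2$ have mean at most one, so they are at most $\mathrm{poly}(K)$ with the required probability. The inverted matrix is at least $\theta I$. Rounding therefore changes $u'$ by at most $\tau\,\mathrm{poly}(K)$. The gap between $0.35b_j$ and $b_j/2$ in Lemma C.2 absorbs this.

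4. *Acceptance tests.* A ball step satisfies $0\le F(x^+)\le F(y)+\theta$, so the transmitted difference is at most $\mathrm{poly}(K)$ in absolute value. With error at most $\theta/4$, accepted steps lower $F$ by at least $\theta/2$ and rejected steps by at most $\theta$. These are the only properties used.

**Theorem 5.4.** With high probability, all sampled $\zeta_j$ have norm at most $K^2$. By (12), all transmitted averages are then at most $\mathrm{poly}(K)$. The importance weights have mean one, so rounding biases each gradient estimate by at most $\tau\sqrt m$. This adds at most $\tau\,\mathrm{poly}(K)$ to the expected optimization error.

At a rejection with $F(x)>4$, Lemma 3.3 gives $\|g\|\ge1/(2\sqrt K)$. Rounding therefore changes $g/\|g\|$ by at most $\tau\,\mathrm{poly}(K)$. Each such rejection still makes progress at least $(\rho T)^2/2$, so there are at most $T/4$ of them. The acceptance tests are handled as above. ∎
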